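\documentclass[onecolumn,prl]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\cin}{c_\textrm{in}}
\newcommand{\cout}{c_\textrm{out}}
\newcommand{\plog}{\mathrm{polylog}}
\newcommand{\statement}[2]{\medskip\noindent\textbf{#1.} \textit{#2}\medskip}
\newcommand{\prf}{\noindent\textit{Proof.} }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Polynomial time beats low degree at the detectability threshold\\
of sparse networks with five or more communities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the stochastic block model with bounded average degree greater
than one, at the threshold where linear methods lose sight of its
communities.  For the symmetric model with five or more groups we prove that
a randomized polynomial-time algorithm, given the model parameters, finds a
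division of the network correlated with the true groups exactly at the
threshold, and within a distance $(\log n/n)^{1/3}$ below it.  The same holds
for every assortative or disassortative model with equal expected degrees
whose leading nontrivial eigenvalue is simple and has an eigenvector of
skewness greater than~$\sqrt2$.  In the same range, if all edge probabilities
are positive, polynomials of degree $n^{1/20}$ in the adjacency matrix have
vanishing correlation with the groups.  Efficient algorithms are therefore
strictly more powerful than low-degree polynomials in the standard model of
community structure.  We make no claim at a fixed distance below the
threshold.
\end{abstract}

\maketitle

Community structure can be present in a network and still be too weak for an
efficient algorithm to find.  Nadakuditi and Newman~\cite{NN} calculated the
spectrum of the modularity matrix for a network of large degree with $q$ equal
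groups and edge probabilities $\cin/n$ and $\cout/n$, and found that the
spectral method stops working at
\begin{equation}
|\cin-\cout|=\sqrt{q[\cin+(q-1)\cout]}.
\label{eq:ks}
\end{equation}
Decelle \textit{et al.}~\cite{DKMZ} had placed the failure of belief
propagation at the same point, now called the Kesten--Stigum threshold.
Reference~\cite{NN} concluded that no polynomial-time method succeeds where
the spectral one fails.

Much of this picture has since been proved for networks of bounded degree.
Methods based on nonbacktracking walks~\cite{Krz} and their relatives succeed
at any fixed distance above the threshold~\cite{Mas,MNS2,BLM,AS,DM}.  At and
below it, detection is impossible for $q=2$~\cite{MNS1}, for
$q=3$~\cite{MSS,OAI}, and for $q=4$ at large degree~\cite{MSS}.  For $q\ge5$
the transition is expected to be discontinuous~\cite{DKMZ,Sly,MSS,RSZ}, and
exhaustive search is known to cross the threshold in some parameter
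ranges~\cite{BMNN,AS}.  Efficient algorithms have been shown to cross it only
when the number of groups exceeds~$\sqrt n$~\cite{CMSW}.  The main rigorous
evidence for the optimality asserted in~\cite{NN} is that polynomials of
degree $n^c$ fail below the threshold~\cite{SW,CMSW}, a failure that is
commonly read as saying that time $\exp(n^{c-o(1)})$ is needed.

In this paper we show that, for five or more groups and bounded degree,
communities can be found in polynomial time on the line~\eqref{eq:ks} and
slightly beyond it, with an accuracy that does not vanish.  Low-degree
polynomials still fail there.  Exceptions to the low-degree heuristic are
known for other problems~\cite{exceptions}; this one occurs in the block model
itself.

We work with a general block model.  Each of $n$ vertices independently joins
group $\sigma_i=a\in\{1,\ldots,q\}$ with probability $\pi_a>0$, and edges are
placed independently with probabilities $pK_{\sigma_i\sigma_j}$, where
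$p=d/n$.  The matrix $K$ is symmetric and nonnegative, with
$\sum_bK_{ab}\pi_b=1$, so that every group has mean degree~$d$.  We keep $\pi$
and $K$ fixed and let $d$ vary.  For functions on the groups put
\begin{equation}
\ip{\phi}{\phi'}=\sum_a\pi_a\phi(a)\phi'(a),\qquad
(T\phi)(a)=\sum_b(K_{ab}-1)\pi_b\,\phi(b).
\end{equation}
Let $\theta$ be the eigenvalue of $T$ of largest modulus, $\varsigma$ its
sign, and $\Pi$ the projection on its eigenspace.  The threshold is
$d\theta^2=1$.  We make two assumptions.
\begin{itemize}
\item[(A)] The model is assortative or disassortative, meaning that $T$ is
positive or negative semidefinite, and $0<|\theta|<1$.
\item[(B)] The eigenspace contains a unit vector $f$ with $\Pi(f^2)=\gamma f$
and $\gamma>\sqrt2$, and $|\ip{f}{\phi^2}|<\gamma/2$ for every unit vector
$\phi$ of the eigenspace orthogonal to~$f$.
\end{itemize}
In the symmetric model $T=\theta\Pi$ with $\theta=(\cin-\cout)/qd$, and
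$d\theta^2=1$ is Eq.~\eqref{eq:ks}.  Taking
$f(a)=(q\delta_{a1}-1)/\sqrt{q-1}$ gives $\gamma=(q-2)/\sqrt{q-1}$ and
$\ip{f}{\phi^2}=-1/\sqrt{q-1}$, so both assumptions hold whenever $q\ge5$ and
the threshold degree $1/\theta^2$ exceeds one.  If $\theta$ is simple,
(B)~says only that its eigenvector has skewness greater than~$\sqrt2$.  For
two groups this is $\pi_1\pi_2<1/6$, the familiar condition for a
discontinuous transition~\cite{CLM,RSZ}.

\statement{Theorem 1}{Assume (A) and (B).  There are a constant $\delta>0$ and
a randomized polynomial-time algorithm, which is given the model parameters,
with the following property.  If
\[
1-(\log n/n)^{1/3}\le d\theta^2\le1,
\]
then with probability $1-o(1)$ the algorithm outputs a set $U$ of vertices
such that, for some two groups, the fractions of their members lying in $U$
differ by at least~$\delta$.}

\statement{Theorem 2}{Suppose that all $K_{ab}$ are positive, $\theta\ne0$ and
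$d\theta^2\le1$, and let $X=K_{\sigma_1\sigma_2}-1$.  Every polynomial $F$ of
degree at most $n^{1/20}$ in the entries of the adjacency matrix satisfies
$|\E[FX]|\le O(n^{-1/8})\sqrt{\E F^2}$.  Under the hypotheses of Theorem~1, on
the other hand, there is a bounded estimator $F$, computable in randomized
polynomial time, with $|\E[FX]|$ bounded away from zero.}

The mechanism is as follows.  Suppose that an estimate of $f(\sigma_i)$ has a
small squared correlation $\alpha^2$ with the truth.  Its centered square then
has correlation $\gamma\alpha^2/\sqrt2$.  At the threshold, summing over walks
of length about $1/\alpha^2$ turns a correlation into a squared correlation of
almost the same size.  The two operations together multiply $\alpha^2$ by
almost $\gamma/\sqrt2>1$.  A starting value of order $n^{-1/3}$ can be had by
guessing, and $O(\log n)$ repetitions bring it to order one.  The difficulty
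is that walks of length $n^{1/3}$ are far longer than the diameter of the
network.

Several ingredients have precedents.  Orthogonal approximate message passing
also alternates linear filters with nonlinear maps~\cite{DLM}, long
nonbacktracking walks were classified by diagrams in~\cite{FS}, and held-out
edges were used to test candidate solutions in~\cite{HS}.  The first half of
Theorem~2 is proved by the method of Sohn and Wein~\cite{SW}; a version for
growing $q$ is in~\cite{CMSW}.

Below, $c$ and $C$ denote positive constants independent of $n$ and of the
length scale $L$, and $\plog$ denotes a fixed power of $\log n$.  In the proof
of Theorem~1 every mean degree lies in a fixed compact subset of $(1,\infty)$.
The \emph{direction} of $\phi$ is $\phi/\|\phi\|$.  For $x\in\mathbb{R}^n$ we
write
\begin{equation}
\|x\|_k^k=\frac1n\sum_i|x_i|^k,\qquad
m(x)(a)=\frac1{n\pi_a}\sum_{i:\sigma_i=a}x_i.
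\end{equation}
Group sizes are \emph{typical} if each is within $n^{2/3}$ of its mean.

Let us first define the basic step of the algorithm.  Let
$Y_{ij}=\varsigma(A_{ij}-p)/\sqrt d$ for $i\ne j$ and $Y_{ii}=0$.  This is the
modularity matrix of~\cite{NN}, rescaled.  On arrays $u_{i\to j}$ indexed by
ordered pairs define
\begin{equation}
(Pu)_{i\to j}=\sum_{k\ne j}Y_{ik}u_{k\to i},\qquad
(Su)_{i\to j}=\sum_{\substack{k,l\ne j\\ k\ne l}}
 Y_{ik}Y_{il}\,u_{k\to i}u_{l\to i},
\end{equation}
and the filter
\begin{equation}
F_M=\sum_{1\le\ell<M}c_\ell P^{\ell-1},\qquad
c_\ell=M^{-1/2}(1-\ell/M)^\omega.
\end{equation}
A \emph{stage at scale $L$} takes a vector $s$, called the \emph{hint}, and
sets $w_{i\to j}=s_i$.  For $M=L,L/\rho,\ldots,L/\rho^r$ in turn it performs
one \emph{round}: it computes $u=F_Mw$ and then replaces $w$ by $Su$.  The
output is $x_i=\sum_kY_{ik}u_{k\to i}$, with $u$ from the last round.

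We fix the constants as follows.  By (B), the map sending $\phi$ to the
direction of $\Pi(\phi^2)$ has derivative $2\Pi(f\,\cdot)/\gamma$ at $f$ on
the unit sphere of the eigenspace, and this has norm less than one.  Choose
$\gamma'\in(\sqrt2,\gamma)$ and $\delta_0\in(0,1)$ so that, within distance
$\delta_0$ of $f$, the map contracts toward $f$ and
$\|\Pi(\phi^2)\|\ge\gamma'$.  Then choose $\omega$ large, $\rho>1$ close to
one and $\eta>0$ small so that
\begin{equation}
\gamma'\zeta(1-4\eta)>\sqrt2\,\rho,\qquad
\zeta=\frac{\sqrt{(2\omega+1)(2\omega+3)}}{2\omega+2},
\label{eq:gain}
\end{equation}
and put $b=(\omega+1)\sqrt{(2\omega+3)/(2\omega+1)}$.  The remaining constants
will be taken large in the order $\beta,r,\beta',C_1,L_*,C_0$.

A hint is \emph{ideal} if, given the groups, its entries are independent of
each other and of the network, and the law of $s_i$ depends only
on~$\sigma_i$.  A bar will denote the mean of a quantity at a vertex given the
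group of that vertex.  The law of a hint is \emph{good at scale $L$} if
\begin{equation}
|s|\le C_1L,\qquad \E s^2\le1,\qquad
\|\bar s\|\le C_1/L,\qquad \|\Pi\bar s\|\ge b/L,
\label{eq:goodhint}
\end{equation}
and the direction of $\Pi\bar s$ is within $\delta_0$ of~$f$.

We start by calculating the effect of a stage on a tree.  Give every vertex a
Poisson number of children with mean $n$, with independent groups drawn
from~$\pi$.  Attach to each parent--child pair a weight $Y$, and to each
vertex a hint, distributed as in the network.  The sums in $P$ and $S$ now run
over children, and $\|\cdot\|_k$ is the $L^k$ norm of a random variable.

\statement{Lemma 1}{Let $1-4\eta/L\le d\theta^2\le1$ and let the hint be good
at scale $L$.  If $r$ is large and $L_*(r,C_1)\le L\le n^{1/3}$, then at the
root of the tree $c\le\|x\|_4\le C$, the direction of $\bar x$ is within
$\delta_0/4$ of $f$, and
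\[
c_2\rho^r\le L\|\bar x\|^2/\|x\|_4^2\le C_2\rho^r,
\]
where $c_2,C_2>0$ do not depend on $r$ or $C_1$.}

\prf Let $u,u'$ be functions of the subtree below a vertex, and put $x=Pu$ and
$x'=Pu'$.  Given the groups $a,a'$ at its ends, a weight has
$n\E Y^2=(1-2p)K_{aa'}+p$.  The moment formulas for Poisson sums therefore
give
\begin{gather}
\bar x=\varsigma\sqrt d\,T\bar u,\qquad
W_{uu'}:=\overline{xx'}-\bar x\bar x'=(1-p)\E[uu']+(1-2p)T\,\overline{uu'},
\label{eq:mom1}\\
\overline{Su}=\bar x^2,\qquad
\overline{(Su)^2}=\bar x^4+4\bar x^2W_{uu}+2W_{uu}^2,\qquad
\overline{(Su)x'}=\bar x^2\bar x'+2\bar xW_{uu'}.
\label{eq:mom2}
\end{gather}
Consider a round whose input has $\E w^2=O(1)$ and $\bar w=O(1/L)$.  Write
$u=u_1$, where $u_\ell=c_\ell w+x_{\ell+1}$ and $x_\ell=Pu_\ell$, and these
vanish for $\ell\ge M$.  Let $\lambda=\sqrt d\,|\theta|$.  The other
eigenvalues of $\varsigma\sqrt d\,T$ are nonnegative and bounded away from
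one, so
\begin{equation}
\bar x_\ell=\Bigl(\sum_{j\ge\ell}c_j\lambda^{j-\ell+1}\Bigr)\Pi\bar w
 +O(L^{-3/2})=O(L^{-1/2}).
\label{eq:mean}
\end{equation}
Moreover
\begin{equation}
\E u_\ell^2=(1-p)\E u_{\ell+1}^2+c_\ell^2\,\E w^2+\|\bar x_{\ell+1}\|^2
 +2c_\ell\E[wx_{\ell+1}].
\label{eq:second}
\end{equation}

We claim that the last term is $O(L^{-3/2})$.  In the first round it equals
$2c_\ell\ip{\bar s}{\bar x_{\ell+1}}$, and the claim is clear.  In later
rounds Eq.~\eqref{eq:mom2} bounds it by $O(L^{-1})(1+\|u_{\ell+1}\|_2)$, which
already shows that all second moments are $O(1)$.  Now let $u_\ell$ and $u'_j$
belong to this or an earlier round.  Since
$\|u_\ell-x_{\ell+1}\|_2=O(L^{-1/2})$, Eq.~\eqref{eq:mom1} gives
\[
\|T\,\overline{u_\ell u'_j}\|\le
|\theta|\,\|T\,\overline{u_{\ell+1}u'_{j+1}}\|+O(L^{-1/2}).
\]
By iteration every $W$ is a constant function up to $O(L^{-1/2})$.  The factor
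$\bar x$ multiplying $W_{uu'}$ in~\eqref{eq:mom2} has mean zero, and the claim
follows.

Put $a=M\|\Pi\bar w\|$.  Summing~\eqref{eq:mean} and~\eqref{eq:second}, and
using $\lambda^{2L}\ge1-4\eta$, we find for $x=x_1$ that
\begin{equation}
M\|\bar x\|^2=\frac{\vartheta a^2}{(\omega+1)^2}+o(1),\qquad
\E x^2=\frac{\E w^2}{2\omega+1}
 +\frac{\vartheta'a^2}{(\omega+1)^2(2\omega+3)}+o(1)
\label{eq:round}
\end{equation}
as $L\to\infty$, with $\vartheta,\vartheta'\in[1-4\eta,1]$.  Also
$\E u_\ell^2\le\E x^2+o(1)$ for all~$\ell$.  Suppose that $a\ge b\|w\|_2$ and
$a\ge c$, as is true in the first round.  Then~\eqref{eq:round} gives
\begin{equation}
(1-4\eta)\zeta b-o(1)\le \frac{M\|\bar x\|^2}{\E x^2}
 \le\frac{2\omega+3}{1-4\eta}+o(1).
\label{eq:ratio}
\end{equation}
The next input $w'=Su$ has $\bar w'=\bar x^2$ and
$\|w'\|_2=\sqrt2\,\E x^2+o(1)$.  By~\eqref{eq:gain} it satisfies
$(M/\rho)\|\Pi\bar w'\|\ge b\|w'\|_2$.  Thus all our hypotheses pass to the
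next round, while the direction contracts toward $f$ up to an error $o(1)$.

It remains to bound fourth moments.  As $Y^4\le Y^2/d$, we have
$\|Pu\|_4\le d^{-1/4}\|u\|_4+C\|u\|_2$.  Since $d>1$, it follows that
\[
\max_\ell\|u_\ell\|_4+\|x\|_4\le C\|x\|_2+CM^{-1/2}\|w\|_4,
\]
with $C$ independent of $r$ and~$C_1$.  In the first round
$\|w\|_4\le\sqrt{C_1L}$, so the right side is $O(1)$.  If the children are
split at random into two sets, then $Su$ is four times the average product of
the two partial sums of $Pu$, and these are independent given the group of the
root.  Hence $\|w\|_4=O(1)$ in later rounds, and in those rounds
$\|x\|_2\le\|x\|_4\le2C\|x\|_2$.  With~\eqref{eq:ratio} this proves the
lemma.\done

To carry this calculation over to the network we must deal with rare dense
subgraphs, which dominate the moments of long walks.  For a set of edges
$\mathcal S$, let $N_t(\mathcal S)$ be the matrix counting nonbacktracking
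walks of length $t$ in $\mathcal S$ between pairs of vertices.  Call
$\mathcal S$ \emph{thin} if, in operator norm,
\begin{equation}
\Bigl\|\sum_{t\ge0}d^{-t/2}N_t(\mathcal S)\Bigr\|\le\Lambda:=\log^8n.
\label{eq:thin}
\end{equation}
Subsets of thin sets are thin, and a set is thin exactly when its components
are.  Call the network \emph{tame} if every set of at most $n^{0.34}$ of its
edges is thin.

\statement{Lemma 2}{The network is tame with probability at least
$1-n^{-c}$.}

\prf Let $h=\log_dn$.  We use two facts, each of which holds with probability
$1-n^{-c}$.

First, every ball of radius $t\le h$ has at most $Cd^t\log n$ vertices.
Indeed, given typical group sizes, the sizes $Z_t$ of the spheres about a
vertex obey $\E[e^{zZ_{t+1}}\,|\,Z_0,\ldots,Z_t]\le\exp[d'(e^z-1)Z_t]$ for
$z\ge0$, with $d'=d+O(n^{-1/3})$.  By iteration $\E\exp(cZ_t/d'^t)\le2$, and a
union bound applies.

Second, call the number of edges minus the number of vertices the
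\emph{excess}.  A subgraph with $k$ edges and excess $j\ge1$ has $k\ge0.6jh$
if $k\le n^{0.34}$, and $k\ge0.9jh$ if $k\le\log^2n$.  It is enough to check
this for connected graphs of minimum degree two.  Such a graph subdivides one
of at most $(Cj)^{j+1}$ multigraphs with at most $3j$ edges, and for $k\le jh$
there are at most $(Ch)^{3j}$ choices of lengths.  Each choice has at most
$C^jd^kn^{-j}$ expected copies.  The expected number of violations is thus at
most $\sum_{j\le n^{0.34}}(Cjh^3n^{-0.4})^j+
\sum_{j\le\log^2n}(Cjh^3n^{-0.1})^j$.

Now let $\mathcal S$ have at most $n^{0.34}$ edges.  By the second fact and
Hall's theorem, there is a fractional matching of edges to their endpoints
that gives each edge weight $1-1/(0.6h)$.  Writing it as an average of
matchings, we get a random subgraph $\mathcal S'$, oriented with out-degrees
at most one, which contains each edge with this probability.  For $t\le0.3h$
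we therefore have $N_t(\mathcal S)\le2\E N_t(\mathcal S')$ entry by entry.  A
nonbacktracking walk in $\mathcal S'$ first follows the arrows and then runs
against them.  If $O$ is the matrix of arrows, then $O^j$ has row sums at most
one and column sums at most $Cd^j\log n$.  Hence
\[
\|N_t(\mathcal S)\|\le2\,\E\sum_{j=0}^t\|O^j\|\,\|O^{t-j}\|
\le Cd^{t/2}\log^2n\qquad(t\le0.3h).
\]

Next let $t_0=\lceil0.7h\rceil$.  Add the nonbacktracking walks of length
$t_0$ between two given vertices one at a time, skipping those that bring no
new edge.  After $j$ additions the union has at most $jt_0$ edges and excess
at least $j-2$, so $j\le9$.  The full union therefore has bounded excess and
consists of $O(1)$ paths.  The trace of each walk is a union of these paths
with at most one cycle, and such a trace carries $O(1)$ of the walks.  So the
entries of $N_{t_0}(\mathcal S)$ are bounded, and
$\|N_{t_0}(\mathcal S)\|\le Cn^{0.34}\le\frac12d^{t_0/2}$.  Since
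$N_{t+t'}\le N_tN_{t'}$ entry by entry, the norm in~\eqref{eq:thin} is
$O(\log^7n)$.\done

The quantities we need are sums over maps of trees into the complete graph.  A
\emph{template} is a fixed rooted tree, with at least one edge, whose nodes
are of three kinds: \emph{branch} nodes of degree three, \emph{hint} leaves,
and \emph{free} nodes.  The root is free.  Replace each edge by a path of
length between $1$ and $L$.  Map the result into the complete graph so that no
path backtracks and the three steps at each branch node go to distinct
vertices.  The weight of a map is the product of a bounded coefficient
depending on the lengths, a factor $Y_{ij}$ for each step, a factor
$\xi_i=s_i/L$ for each hint leaf, and a bounded function of the group for each
free node.

Let $\Phi$ be $1/n$ times the sum of the weights over all lengths and maps.
Let $\Phi_*$ be the expected sum over maps into the tree above that send root
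to root.  Give each free node the \emph{value}~$2$, except that a root of
degree four has value~$1$, and let $\kappa$ be the total value.  If $x$ is the
output of a stage, then $L^{-1/2}\ip{\phi}{m(x)}$ is such a sum with
$\kappa=2$, and $L^{-2}\|x\|_4^4$ is one with $\kappa=1$.

\statement{Lemma 3}{Fix a template and $\epsilon>0$.  Let $d\theta^2\le1$ and
$n/L^3\ge\log n$, and let the hint be ideal with $|\xi|\le C$ and
$\overline{\xi^2}+|\bar\xi|\le CL^{-2}$.  For large $n$, the probability that
the network is tame and $|\Phi-\Phi_*|>\epsilon L^{\kappa-3}$ is at most
\[
n\exp[-c\min(n/L^3,\log^3n)].
\]
If $L\ge n^{1/4}$, then also $|\Phi_*|\le CL^{\kappa-3}$.}

\prf We may let the number of vertices be Poisson with mean $n$, at the cost
of a factor $O(\sqrt n)$ in the probability.  Let
$t=\lfloor c\min(n/L^3,\log^3n)\rfloor$ with $c$ small, and expand each power
$\Phi^j$, $j\le t$, as a sum over $j$ maps.  A pair of vertices traversed
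$\mu\ge2$ times in a term contributes a multiple of
\[
(A-p)^\mu=[(1-p)^\mu-(-p)^\mu]\,A+(-p)^\mu.
\]
Expand further, calling the pair \emph{real} when the first summand is chosen
and a \emph{ghost} otherwise.  Delete all terms whose real pairs do not form a
thin set.  On a tame network the deleted terms vanish.  Let $\Phi_0$ be the
expectation of $\Phi$ after deletion, and let $Q$ be the result of making the
deletions in each power in the binomial expansion of $(\Phi-\Phi_0)^t$.

A term of $Q^2$ involves copies of the template in two \emph{halves}, one from
each factor.  Group the terms by their \emph{pattern}, which records the
lengths and which vertices coincide.  A pattern with $j$ vertices has $n^j$
placements on average, and its expected weight factorizes over the components
of its image.  Components consisting of a single copy cancel against~$\Phi_0$.
So $\E Q^2$ is a sum, over partitions of $2t$ copies into blocks of size at
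least two, of products of contributions of connected patterns.  We shall show
that the connected patterns of $k\le2t$ given copies whose image has $\chi$
independent cycles contribute, in absolute value, at most
\begin{equation}
(Ck)^k\,n^{1-k}L^{k\kappa-3}\,(L_+/L)^{Ck}\,(CkL_+^3/n)^\chi,
\qquad L_+=L+\plog.
\label{eq:connected}
\end{equation}

This bound implies the lemma.  Put $\Delta=L^3/n+n^{-1/2}$ and measure $\Phi$
in units of $L^{\kappa-3}$.  Either $L_+\le2L$ or $L_+\le\plog$, and in both
cases a block of size $k\ge2$ contributes at most $C^kk!\,\Delta^{k-1}$.
Summing over partitions into $j$ blocks gives
\[
\E Q^2\le C^t\sum_{j\le t}\frac{(2t)!}{j!}\Delta^{2t-j}\le(Ct\Delta)^t.
\]
By Markov's inequality, the network is tame and $|\Phi-\Phi_0|>\epsilon/2$
with probability at most $e^{-t}$.  For $k=1$ and $\chi=0$ the image is a tree
with a bounded number of leaves, so nothing is deleted and these patterns sum
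exactly to~$\Phi_*$.  Those with $k=1$ and $\chi\ge1$ contribute $O(\Delta)$.
The bound on $\Phi_*$ is the case $k=1$, $\chi=0$ of~\eqref{eq:connected}.

To prove~\eqref{eq:connected} we first count powers of~$L$.  Call a vertex of
the image a \emph{junction} if it carries a node of some copy or has degree
other than two.  The $V$ junctions cut the image into $E=V+\chi-1$
\emph{segments}, and every path traverses whole segments.  If a junction of
degree one carries a root of degree four and no other node, call it a
\emph{tip} and its segment a \emph{stalk}.  A stalk is traversed exactly four
times.  Any other segment is \emph{short} if its length is less than
$\log_dn$, and \emph{long} otherwise.

Let $\mathrm{val}(u)$ be the total value of the free nodes at a junction $u$,
plus $2$ if $u$ carries any hint leaf, plus $1$ if $u$ is a tip.  Branch nodes
sit at vertices of degree at least three, so
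\[
\mathrm{def}(u):=\mathrm{val}(u)+\deg u-3\ge0.
\]
Let $D$ be $\sum_u\mathrm{def}(u)$ plus the number of short segments, and let
$j$ be the number of junctions carrying hint leaves.  From
$\sum_u(3-\deg u)=E-3\chi+3$, the number of long segments is
\begin{equation}
E_*-D,\qquad\text{where}\quad E_*=3\chi+2j+k\kappa-3.
\label{eq:long}
\end{equation}
Here $2j+k\kappa\ge3$.  With $N=k+\chi$ we have $V,E\le CN$ and $N\le CkL$.
Call $u$ \emph{regular} if $\mathrm{def}(u)=0$ and no short segment meets it.
A regular junction has degree at most three, and the sum of
$\deg u+\mathrm{val}(u)$ over irregular junctions is at most~$CD$.

Next we bound the expected weight of a pattern.  The nodes and coefficients
contribute at most $C^kL^{-2j}$.  Call a segment \emph{solid} in a half if all
its pairs are real in that half.  Suppose that a segment $e$ of length $\ell$
is traversed $\mu_1$ and $\mu_2$ times by the two halves, and put
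$g_e=d^{-\ell/2}$.  After averaging over its edges and interior groups and
summing over the positions of ghosts, it contributes at most
\begin{equation}
Cn^{-\ell}\,g_e^{(\mu_1+\mu_2-2)_+}
\prod_{i:\ e\text{ not solid in }i}n^{-(\mu_i-1)_+/2}.
\label{eq:segment}
\end{equation}
For a single traversal this holds because the average is $n^{-\ell}$ times the
kernel of $(\varsigma\sqrt d\,T)^\ell$, and $d\theta^2\le1$.  Otherwise each
pair contributes at most $d^{-(\mu_1+\mu_2)/2}p(K_{ab}+p)$, or, if it is a
ghost, at most $d^{-(\mu_1+\mu_2)/2}p$ times $p^{\mu_i-1}$ for each half $i$
in which it is one.  Products of these kernels stay bounded because $K$ is
stochastic.  The sum over nonempty sets of ghosts in half $i$ gives at most
$2\ell p^{\mu_i-1}\le n^{-(\mu_i-1)/2}$.

We replace~\eqref{eq:segment} by a bound that factorizes over the copies.  Let
$\Lambda_1\ge\Lambda$ be a large power of $\log n$.  Put $h_u=3$ if $u$ is
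regular and $h_u=\Lambda_1\deg u$ otherwise.  For a segment $e$ with ends
$u,v$ put $\tau_e=(4h_uh_v)^{-1/2}$, which lies between $n^{-1/2}$ and~$1$.
Let $\tau_{i,e}=\tau_e+g_e$ if $e$ is short and solid in half $i$, and
$\tau_{i,e}=\tau_e$ otherwise.  Then~\eqref{eq:segment} is at most
\begin{equation}
Cn^{-\ell}\,\tau_e^{-2}\,\tau_{1,e}^{\mu_1}\tau_{2,e}^{\mu_2}.
\label{eq:factor}
\end{equation}
Indeed, all but at most two traversals come with a factor $g_e$ or $n^{-1/2}$
that is no larger than the corresponding $\tau_{i,e}$, since
$g_e\le n^{-1/2}$ on long segments.  For a stalk the bound holds with
$g_e^2\tau_e^{-4}$ in place of~$\tau_e^{-2}$.

Fix the image, the values of its junctions, and which segments are stalks,
short, or solid.  Let $Z$ be the sum, over all maps of one copy in half $i$
that send nodes to junctions, of the product of $\tau_{i,e}$ over its
traversals, multiplied by $\Lambda_1^{-1/2}$ if its root is irregular.  We
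claim that
\begin{equation}
Z\le n^C\quad\text{always},\qquad Z\le CV\quad\text{if }\chi<k\log n.
\label{eq:Z}
\end{equation}
Let $\mathcal M$ be the adjacency matrix of the junctions with weights
$\tau_e$.  Let $\mathcal K$ sum the nonbacktracking walks along short solid
segments with weights $g_e$, the empty walk included.  It is the identity on
regular junctions, and $\|\mathcal K\|\le\Lambda$ by thinness.  Expanding each
$\tau_e+g_e$ shows that a path of the template contributes at most the
corresponding entry of
\[
\Gamma=\mathcal K\sum_{l\ge0}(\mathcal{MK})^l.
\]
Let $H$ be diagonal, equal to $1$ on regular junctions and $\Lambda_1^{1/2}$
on the rest.  Then $\|H^{-1}\mathcal KH^{-1}\|\le1$.  Also
$\|H\mathcal MH\|\le\frac12$, by comparison with the degree-normalized
adjacency matrix.  Thus $\|\Gamma\|\le2\Lambda_1$, which gives the first
claim.

If $\chi<k\log n$, then $V,E\le\log^5n$.  The entries of $\mathcal M$ in
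irregular rows or columns sum to at most $2E\Lambda_1^{-1/2}$, and the
remaining entries have row sums at most~$\frac12$.  For $\Lambda_1$ large,
$\mathcal{MK}$ then has row sums at most $\frac34$, and $\Gamma$ has row sums
at most $4\Lambda V$.  Maps that avoid irregular junctions contribute at most
$CV$.  Any other map has an irregular root or makes an $\mathcal M$-step into
an irregular junction.  Such maps contribute at most
$(\Lambda\log^5n)^C\Lambda_1^{-1/2}\le1$.  This proves~\eqref{eq:Z}.  In
either case the product of the $k$ factors $Z$ is at most $C^Nk^k$.

The factors of~\eqref{eq:factor} left over, together with the compensation for
irregular roots, come to at most
\begin{equation}
C^N\,\plog^D\prod_u(\deg u)^{\deg u}\prod_{\text{stalks}}g_e^2.
\label{eq:leftover}
\end{equation}
Here we used $\prod_e\tau_e^{-2}=4^E\prod_uh_u^{\deg u}$.  A stalk attached at
$u$ costs a further $12h_u$.  The product of these costs is at most
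$C^k\plog^D$ if $\chi<k\log n$, and at most $n^k\le C^\chi$ otherwise.

Finally we sum over images.  A pattern has no symmetries, because its maps
cover the image.  Numbering the junctions, and the segment ends at each
junction, therefore counts it exactly $V!\prod_u(\deg u)!$ times.  There are
at most $C^N$ choices of degrees, values and segment types, and at most
$(2E)^E$ pairings of the ends.  Since $E-V=\chi-1$,
\[
\frac{(2E)^E}{V!}\prod_u\frac{(\deg u)^{\deg u}}{(\deg u)!}\le C^NN^\chi.
\]
The sum over the length of a stalk converges, and a short segment has
$O(\log n)$ possible lengths.  The total length is at most $CkL$, so
by~\eqref{eq:long} the long segments have at most
$(CkL)^{E_*-D}/(E_*-D)!\le C^N(kL/N)^{E_*-D}$ choices of lengths.  Collecting
the factors and summing over $D$ by the binomial theorem, we obtain for each
$j$ the bound
\[
C^Nk^k\,n^{1-k-\chi}L^{-2j}N^\chi\,(kL/N+\plog)^{E_*}.
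\]
As $k\le N\le CkL$, we have $N(kL/N+\plog)^3\le CkL_+^3$ for a suitable power
of $\log n$ in $L_+$.  Summing over $j\le Ck$
gives~\eqref{eq:connected}.\done

Call a vector $x$ \emph{good at scale $L$} if $\|x\|_4\le1$, the direction of
$m(x)$ is within $\delta_0/3$ of $f$, and
\begin{equation}
\beta\le\sqrt L\,\|m(x)\|\le\beta'.
\end{equation}
Given $\beta$, take $r$ and then $\beta'$ large.  Lemmas 1 and~3 show that on
a tame network a stage turns a good ideal hint into a good vector
$x/\|x\|_4$, apart from the exceptional probability in Lemma~3.

Our next step turns a good vector at scale $L$ into a good hint at scale
$L/2$.  It will be important that the hint takes only a bounded number of
values.  Suppose that the group sizes are typical, and that we have a fresh
directed network in which the number $J_{ik}$ of arcs from $i$ to $k$ is
Poisson with mean $\eta pK_{\sigma_i\sigma_k}/2L$.  The modularity of a vector
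$z$ on these arcs, suitably scaled, is
\begin{equation}
\mathcal Q(z)=\frac{2\varsigma L}{\eta dn}\sum_{i,k}
 \Bigl(J_{ik}-\frac{\eta p}{2L}\Bigr)z_iz_k,\qquad
\E\mathcal Q(z)=\varsigma\ip{m(z)}{Tm(z)}\ge\|Tm(z)\|^2.
\label{eq:score}
\end{equation}
The inequality uses~(A).  If $\|z\|_2\le4$ and $\|z\|_\infty\le4\sqrt L$, the
sum has variance $O(n/L)$ and jumps $O(L)$.  Bernstein's inequality then shows
that $\mathcal Q(z)$ is within $1/L$ of its mean except with probability
$2\exp(-cn/L^3)$.

A \emph{candidate} is a vector $y_i=\psi(x_i)$, where $\psi$ is a step
function with at most $2q+2$ jumps and values in $n^{-1}\mathbb Z$, such that
$\|y\|_2\le3$, $\|y\|_\infty\le3\sqrt L$ and $|\sum_iy_i|\le n/\sqrt L$.
There are $n^{O(q)}$ candidates.  Let $\hat x$ be $x$ truncated at
$\pm\sqrt L$, and select the candidate that minimizes $\mathcal Q(y-\hat x)$.
We claim that, except with probability $n^{O(q)}\exp(-cn/L^3)$,
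\begin{equation}
\|Tm(y)-Tm(x)\|\le CL^{-1/2},
\label{eq:select}
\end{equation}
with $C$ independent of $\beta$ and~$\beta'$.

To see this write $x=\int_0^\infty z^t\,dt$, where
$z_i^t=\mathrm{sgn}(x_i)\mathbf 1\{|x_i|>t\}$.  Since $\|x\|_4\le1$ we have
$\int\|z^t\|_2\,dt\le\int\min(1,t^{-2})\,dt=2$.  Apply Carath\'eodory's
theorem to the cone generated by the points $(m(z^t),\|z^t\|_2)$ in
$\mathbb R^{q+1}$.  It gives a nonnegative combination $y$ of $q+1$ of the
$z^t$ with $m(y)=m(x)$ and $\|y\|_2\le2$.  Truncate $y$ at $\pm\sqrt L$,
subtract its mean and round.  Truncation changes $x$ and $y$ by $O(L^{-1/2})$
in $\|\cdot\|_1$, and subtracting the mean changes $m(y)$ by a constant
function plus $O(n^{-1/3})$.  The result is a candidate with
$\E\mathcal Q(y-\hat x)=O(1/L)$.  Equation~\eqref{eq:select} now follows
from~\eqref{eq:score} and a union bound.

Define the new hint by $s_i=\varsigma c_3\sqrt L\,y_k$ if exactly one arc
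leaves $i$ and it ends at $k$, and $s_i=0$ otherwise.  For a fixed candidate
the entries are independent, with laws depending only on~$\sigma_i$.  They
satisfy $|s|\le3c_3L$, and $\E s^2\le\frac12$ if $c_3$ is small.  No arc
leaves $i$ with probability $1-O(1/L)$, so a candidate
obeying~\eqref{eq:select} gives
\begin{equation}
\bar s=\frac{c_3\eta d}{2\sqrt L}\bigl[\varsigma Tm(x)+O(L^{-1/2})\bigr].
\end{equation}
For $L\ge L_*$ the implied constant is independent of $\beta$ and~$\beta'$.
If $\beta$, and later $C_1$, are large, this law is good at scale $L/2$, with
room to spare in each condition.

We also need a good vector to begin with.  Let $L_0=(n/C_0\log n)^{1/3}$,
suppose that $1-4\eta/L_0\le d\theta^2\le1$, and let $M$ be a small constant
multiple of~$L_0$.  Let $R$ be the symmetric matrix that sums nonbacktracking
walks of length $\ell<M$ with weights $c_\ell\prod Y$.  The algorithm uses
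$x=Rg/C_4$, where $g$ is a standard Gaussian vector.  For the analysis we tilt
the law of $g$ by giving it mean $M^{-5/2}Rf_\sigma$, where
$(f_\sigma)_i=f(\sigma_i)$.

On the tree, the recursion~\eqref{eq:mom1} with inputs $w=f(\sigma)$ and
$w'=\phi(\sigma)$ gives $\E[xx']=\Theta\ip{f}{\phi}$ with
$cM^2\le\Theta\le CM^2$.  Apply Lemma~3 at scale $M$, with $\kappa=6$, $6$,
$17$ and $1$ respectively.  With probability $1-o(1)$ we have, for any fixed
$\epsilon>0$ and $C_0$ large,
\begin{equation}
\|m(R^2f_\sigma)-\Theta f\|\le\epsilon M^2,\quad
\|R\phi_\sigma\|_2^2\le CM^2\|\phi\|^2,\quad
\|R^2f_\sigma\|_4^4\le CM^{10},\quad
\|Rs\|_4^4\le C,
\label{eq:start}
\end{equation}
where $s$ is a vector of independent random signs.  By the Kahane--Khintchine
inequality, the last bound implies $\E_s\|Rs\|_4^4\le C$ for all but a
vanishing fraction of networks.  For the centered part $g'$ of $g$ we have
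$\E_{g'}\|Rg'\|_4^4\le3\E_s\|Rs\|_4^4$, and $m(Rg')$ has variance
$O(M^2/n)=o(1/M)$.

Under the tilted law, then, with conditional probability at least $\frac34$,
we have $\|Rg\|_4\le C_4$ and $m(Rg)$ is close to $M^{-5/2}\Theta f$, which
has norm of order $M^{-1/2}$.  The constants do not depend on $M/L_0$.  Taking
this ratio small and enlarging $\beta'$ makes $x$ good at scale~$L_0$.
By~\eqref{eq:start} the relative entropy of the tilt is
\begin{equation}
\tfrac12nM^{-5}\|Rf_\sigma\|_2^2=O(n/M^3)=O(\log n).
\label{eq:entropy}
\end{equation}

We can now assemble the algorithm.  Put $L_j=2^{-j}L_0$ for
$j=0,\ldots,j_*$, where $L_*\le L_{j_*}<2L_*$.  Orient each edge at random.
Put it in class $j$ with probability $\eta/L_j$, in a test class with
probability $\eta/L_0$, and otherwise in a remainder.  Let $G_j$ be the
undirected network formed by the remainder and the classes after~$j$.  Its
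mean degree $d_j$ satisfies $1-4\eta/L_j\le d_j\theta^2\le1$ if $C_0$ is
large, and we use $d_j$ to define $Y$ and tameness on~$G_j$.

A \emph{run} draws $g$ and computes the starting vector on $G_0$.  For each
$j$ in turn it uses class $j$ to select a candidate $y$ and, if $j<j_*$, to
form a hint, to which it applies a stage at scale $L_{j+1}$ on $G_{j+1}$
followed by normalization.  The run returns its last candidate.  The algorithm
makes $n^C$ independent runs and keeps the returned vector $y$ with the
largest score $\mathcal Q$ on the test class.  It puts each vertex $i$ in $U$
with probability $\frac12+y_i/(6\sqrt{L_{j_*}})$.  All of this takes
polynomial time.  Polynomially many bits of precision suffice, since the
argument is unaffected by errors of $1/n$ in the vectors~$x$.

\medskip\noindent\textit{Proof of Theorem 1.}
We may suppose that, given the groups, the classes are independent directed
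Poisson networks.  Indeed, with probability bounded below their union has no
loops or repeated edges.  Conditioned on this it is a randomly split network
with edge probabilities $pK/(1+pK)$, whose law is within $o(1)$ of ours in
total variation.  In the Poisson model we discard loops and repetitions in
$G_j$.  Its edge probabilities are then $1-\exp(-d_jK/n)$, so its law is at
most a constant times that of the block model, and Lemmas 2 and~3 apply.  In
particular, with probability $1-o(1)$ the group sizes are typical and all the
$G_j$ are tame.

Consider one run with tilted $g$.  Its hints are not ideal, because early
stages have looked at edges that later stages use.  We show that this
dependence costs only a polynomial factor per stage.  Let $\Omega_j$ consist
of the groups, the remainder and the classes from $j$ onward.  Let
$\mathcal E_j$ be the event that the group sizes are typical and that, for
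each $i<j$, the network $G_i$ is tame, the vector at scale $L_i$ is good, and
its selected candidate obeys~\eqref{eq:select}.  We claim that the joint law
of $\Omega_j$ and the hint at scale $L_j$, restricted to $\mathcal E_j$, is at
most $n^{Cj}$ times a mixture of laws in which $\Omega_j$ has its usual
distribution and the hint is ideal and good.  Here $C$ depends only on~$q$.

Under any such ideal law, the vector $x$ at scale $L_j$ is independent of
class $j$ given the groups.  The same is true of the starting vector when
$j=0$.  Condition on $x$ and $\Omega_{j+1}$.  On $\mathcal E_{j+1}$ the next
hint comes from a candidate obeying~\eqref{eq:select}, so its restricted law
is at most the sum of the product laws belonging to these candidates.  Each of
them uses at most $2q+4$ values from a fixed grid of polynomial size.  Round
the probabilities of the nonzero values up to multiples of $n^{-2}$, taking
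the difference from the value zero.  The rounded law is still good, and twice
its product law dominates the original one.  All the rounded laws lie in a
fixed set of size $n^C$, which does not depend on $x$ or $\Omega_{j+1}$.
Summing over this set and over the candidates proves the claim by induction.

Since $n/L_j^3=8^jC_0\log n$, the probability that a run starts from a good
vector and later fails is at most
\[
o(1)+\sum_{j\le\log_2n}n^{C(j+1)}
 \exp\bigl[-c\min(8^jC_0\log n,\ \log^3n)\bigr],
\]
which is $o(1)$ for large~$C_0$.  So with probability $1-o(1)$ the groups and
classes are such that a tilted run succeeds with conditional probability at
least~$\frac12$.  An event of probability $\frac12$ under a tilt of relative
entropy $I$ has untilted probability at least $\frac14e^{-2I}$.
By~\eqref{eq:entropy} an actual run succeeds with probability $n^{-O(1)}$, and
one of our $n^C$ runs succeeds with high probability.

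A successful run returns $y$ with $\|Tm(y)\|\ge c$.  All returned vectors are
bounded, and are independent of the test class given the groups.  By
Bernstein's inequality their test scores are all within $o(1)$ of their means.
The vector we keep therefore satisfies
\begin{equation}
\varsigma\ip{m(y)}{Tm(y)}\ge c.
\label{eq:final}
\end{equation}
As $T$ annihilates constants, two values of $m(y)$ differ by at least a
constant.  The fraction of group $a$ placed in $U$ is
$\frac12+m(y)(a)/(6\sqrt{L_{j_*}})+o(1)$, and the theorem follows.\done

It remains to compare this performance with that of polynomials.

\medskip\noindent\textit{Proof of Theorem 2.}
Run the algorithm after a random relabeling of the vertices and let
$F=y_1y_2$.  Then $\E[FX]=\E\ip{m(y)}{Tm(y)}+o(1)$, so the second assertion
follows from~\eqref{eq:final}.

For the first, let $D=n^{1/20}$.  For a pair $e=\{i,j\}$ write
$K_e=K_{\sigma_i\sigma_j}$, and for a set $H$ of pairs put
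$\psi_H=\prod_{e\in H}(A_e-pK_e)/(1-pK_e)$.  These variables are orthogonal.
Define numbers $b_H$ recursively by
\begin{equation}
\sum_{H'\subseteq H}b_{H'}\,
\E\Bigl[\prod_{e\in H'}K_e\prod_{e\in H\setminus H'}(K_e-1)\Bigr]
=\E\Bigl[X\prod_{e\in H}(K_e-1)\Bigr],
\label{eq:dual}
\end{equation}
and let $X'=\sum_{|H|\le D}b_H\psi_H$.  Equation~\eqref{eq:dual} says that $X$
and $X'$ have the same inner product with $\prod_{e\in H}(A_e-p)$ whenever
$|H|\le D$.  Hence $\E[FX]=\E[FX']$, and it suffices to show that
$\E X'^2=O(n^{-1/4})$.

By induction, $b_H=0$ unless $H$ covers vertices $1$ and $2$, has no other
vertex of degree one, and has no component avoiding both.  If one of the first
two conditions fails, all other terms of~\eqref{eq:dual} vanish, either by
induction or on averaging over the group of the offending vertex.  If the
third fails, they cancel by the equation for $H$ with that component removed.

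For the remaining $H$, let $j$ be the number of edges minus the number of
vertices other than $1$ and $2$, so that $1\le j\le D$.  Cutting $H$ at $1$,
$2$ and the vertices of degree at least three gives $E\le3j$ segments, and
every $H'$ with $b_{H'}\ne0$ is a union of them.  Averaging over the interior
of a segment of length $\ell$ turns $\prod K_e$ into a number between $\min K$
and $\max K$, and turns $\prod(K_e-1)$ into one of modulus at most
$C|\theta|^\ell$.  Solving~\eqref{eq:dual} as a sum over at most $E^E$ chains
of subsets gives $|b_H|\le(CE)^E|\theta|^{|H|}$.  Likewise
$\E\psi_H^2\le C^Ep^{|H|}$.  There are at most $(CD)^{9j}$ choices for the
ends and lengths of the segments, each with at most $n^{|H|-j}$ placements.
Since $d\theta^2\le1$,
\[
\E X'^2\le\sum_{j\ge1}(CD^{15}/n)^j=O(n^{-1/4}).
\]
This completes the proof.\done

The two theorems are compatible because long walks and repeated squaring reach
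very high degree in polynomial time.  Taken literally, the optimality
statement of~\cite{NN} thus fails for five or more groups, and so does the
rule that translates polynomial degree into running time.  The conjecture that
no efficient algorithm works at a \emph{fixed} distance below the threshold is
not contradicted, since our window closes as $n\to\infty$.

Several questions remain.  We have not tried to optimize the accuracy $\delta$
or the exponent of the running time, and the algorithm as analyzed is not a
practical one.  We do not know whether $(\log n/n)^{1/3}$ is the true order of
the window in which polynomial time suffices.  The case of four disassortative
groups at small degree, where the transition is expected to be discontinuous
although (B) fails~\cite{MSS,RSZ}, would need an argument of higher order.  It
would also be of interest to extend the results to the degree-corrected block
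model.

\end{document}
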